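# When Is Truthful Division between Two Agents Swap-Dictatorial?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider truthful mechanisms that completely divide $m\ge 3$ homogeneous divisible items, all goods or all chores, between two agents with normalized, strictly positive, additive valuations. An anonymous mechanism of this kind is known to be swap-dictatorial if it is twice continuously differentiable. We determine how much of this assumption is needed and what it excludes.

Call a profile *diagonal* if the two reports coincide. We show that every truthful mechanism is an almost-everywhere limit of truthful mechanisms that are infinitely differentiable off the diagonal. On the diagonal, we prove a zero–one law: an anonymous truthful mechanism is differentiable at almost every diagonal profile if it is swap-dictatorial, and at almost none otherwise. Hence differentiability near one diagonal profile forces it to be swap-dictatorial at all profiles. Finally, we characterize all truthful mechanisms up to null sets. They are the limits of truthful mechanisms that add to a one-agent term finitely many, possibly signed, budget-balanced VCG trades, in each of which a fixed bundle serves as money.

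## 1 Introduction

A mechanism that divides items without payments is *truthful* if no agent gains by misreporting. Even with two additive agents, it is hard to tell what such mechanisms can achieve, and the sharpest impossibility results come from descriptions of the whole class. Li, Tao, Wang, Wu, Yang, and Zhou [LTW+25] show that swapping the two bundles turns truthful mechanisms for goods into truthful mechanisms for chores and back. They use this to carry two such descriptions over to chores.

**Indivisible Items.** The deterministic truthful mechanisms are the *picking-exchange* mechanisms [ABCM17, LTW+25]. Each agent picks from a fixed menu, and fixed deals are carried out when both agents favor them. This result needs no regularity assumption.

**Divisible Items.** An anonymous truthful mechanism is *swap-dictatorial* if it is *smooth*, that is, twice continuously differentiable [FWVP23, LTW+25]. Its outcome is then the average of two allocations, in each of which one agent picks from a fixed menu and the other takes the rest. Consequently, as the number of items grows, smooth truthful mechanisms cannot guarantee an efficiency ratio above $1/2$ for goods [HSTZ11] or above $0$ for chores [LTW+25].

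Smoothness is treated in [LTW+25] as a technicality. Yet it fails even for swap-dictatorial mechanisms with a nontrivial finite menu, so it cannot be the property that singles out this class. We therefore ask:

> *At which profiles, and at how many, must a truthful mechanism be smooth in order to be swap-dictatorial? What are the mechanisms that remain?*

### 1.1 Our Contributions

Throughout, there are two agents and $m\ge3$ items, all items are allocated, and the structural statements concern strictly positive valuations. The results hold for goods and for chores.

We first show that smoothness away from the diagonal profiles $(v,v)$ excludes almost nothing. Every truthful mechanism is an almost-everywhere limit of truthful mechanisms that are $C^\infty$ whenever the reports differ (Theorem 3.2).

Our main result is a zero–one law on the diagonal (Theorem 4.1). For an anonymous truthful mechanism, the set of $v$ such that the mechanism is differentiable at $(v,v)$ is either null or of full measure. It has full measure exactly when the mechanism is swap-dictatorial. Thus two continuous derivatives at all profiles can be replaced by one derivative on an arbitrarily small non-null part of the diagonal, and this weaker condition is also necessary.

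For example, suppose that an anonymous truthful mechanism splits every item equally whenever both reports are within $10^{-9}$ of the uniform valuation. Then it is swap-dictatorial at all positive profiles, however irregular it is elsewhere. The two efficiency barriers follow under the same weak condition, without anonymity, and the one for chores holds already with three items (Corollary 4.3).

Finally, we describe all truthful mechanisms, assuming neither smoothness nor anonymity. Some are not even limits of linear combinations of picks and exchanges. What is missing is the *VCG trade*, a budget-balanced Vickrey–Clarke–Groves mechanism whose payments are made in a fixed bundle. Up to null sets, the truthful mechanisms are exactly the limits of truthful finite sums of VCG trades and a one-agent term. For envy-free mechanisms, that term is the equal split (Theorem 5.3). Individual summands may be signed, and hence untruthful on their own. Lemma 5.2 gives a convexity test for the truthfulness of a sum in the envy-free case.

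Both theorems rest on one object, the *germ* of a mechanism. It records an agent's second-order gain when her valuation moves away from the other agent's in a given direction. For anonymous mechanisms, truthfulness forces every non-quadratic harmonic of the germ to be a polyharmonic, hence real-analytic, function of the valuation. This is why local information propagates.

### 1.2 Other Related Work

**Smooth Mechanisms.** Swap-dictatorial mechanisms are studied in [GC10]. The smooth characterization is due to [HSTZ11] for two goods, to [FWVP23] for any number of goods, and to [LTW+25] for chores. These are the closest results to ours. In voting, [BBS98] show that continuity or differentiability requirements leave only mixtures of one-agent rules. Mechanisms that discard items [CGG13, Che16] lie outside our model.

**Budget Balance and Integral Geometry.** We use the standard link between truthfulness and convexity [Roc85]. Cross-differentiating the agents' first-order conditions goes back to work on budget balance [LM80], and [HR87] treat bilateral trade with one-dimensional types. Our VCG trades adapt the idea that quadratic or suitably homogeneous objectives admit balanced Groves payments [GL75, LT99]. Equation (3) below is John's equation [Joh38]. For functions of degree two, it also defines dually flat Finsler metrics [She06]. Lemma 5.5 is a dual form of Helgason's range theorem [Hel99].

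## 2 Preliminaries

### 2.1 Mechanisms

There are $m\ge3$ items. A *valuation* is a nonnegative vector $v\in\mathbb R^m$ with coordinate sum $1$. A *bundle* $x\in[0,1]^m$ has utility (resp. cost) $v\cdot x$. On reports $(v,w)$, a *mechanism* gives $x(v,w)$ to agent 1 and $\mathbf 1-x(v,w)$ to agent 2. We do not assume measurability.

A mechanism is *anonymous* if $x(v,w)+x(w,v)=\mathbf 1$. For goods, it is

- *truthful* if always $v\cdot x(v,w)\ge v\cdot x(v',w)$ and $w\cdot x(v,w)\le w\cdot x(v,w')$;
- *envy-free (EF)* if always $v\cdot x(v,w)\ge\frac12\ge w\cdot x(v,w)$;
- *swap-dictatorial* if there is $D\subseteq[0,1]^m$ such that, at every profile, $x(v,w)=(x_1+\mathbf 1-x_2)/2$ for some maximizers $x_1$ of $v$ and $x_2$ of $w$ over $D$.

For chores, the inequalities are reversed and maximizers become minimizers. The *efficiency ratio* is the infimum over profiles of achieved over optimal total utility (resp. optimal over achieved total cost).

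Replacing $x$ by $\mathbf 1-x$ preserves anonymity and turns each of the three properties for goods into the same property for chores [LTW+25]. We therefore work with goods, except in Corollary 4.3. Mechanisms are restricted to the set $V$ of strictly positive valuations.

**Definition 2.1.** A mechanism is *differentiable at the diagonal profile* $(v,v)$ if both $v'\mapsto x(v',v)$ and $v'\mapsto x(v,v')$ are differentiable at $v'=v$. Let $\mathrm{Diff}(x)\subseteq V$ be the set of such $v$.

### 2.2 Coordinates

Let $E=\mathbf 1^\perp$, which has dimension $k=m-1\ge2$, and let $\mathbb S$ be its unit sphere. Partial derivatives refer to an orthonormal basis of $E$. We identify $v$ and $w$ with
$$p=v-\mathbf 1/m\qquad\text{and}\qquad q=w-\mathbf 1/m .$$
Then $V$ is a bounded convex open neighborhood of $0$ in $E$. We write a bundle as $x=y+\alpha\mathbf 1$ with $y\in E$, so that $v\cdot x=p\cdot y+\alpha$. Truthfulness says that $v\cdot x$ is convex in $p$ with subgradient $y$, and that $w\cdot x$ is concave in $q$ with supergradient $y$.

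### 2.3 Tools from Analysis

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $\mathbb S$. The homogeneous polynomials of degree $j$ restrict to $\mathcal H_j\oplus\mathcal H_{j-2}\oplus\cdots$. For other functions, "homogeneous" means positively homogeneous.

**Fact 2.2** ([Hör90, Theorem 7.1.18], [GYY09]). *Let $s>0$, and extend $\psi\in C^\infty(\mathbb S)$ homogeneously of degree $s$. Its Fourier transform, with kernel $e^{-iz\cdot\eta}$, is smooth off the origin. Let $\mathcal F_s\psi$ be its restriction to $\mathbb S$. Then $\mathcal F_s$ is continuous on $C^\infty(\mathbb S)$ and acts on $\mathcal H_\ell$ as the scalar*
$$(-i)^\ell\,2^{k+s}\pi^{k/2}\,\frac{\Gamma((\ell+k+s)/2)}{\Gamma((\ell-s)/2)} .$$

This scalar vanishes exactly when $\ell\in\{s,s-2,\dots\}$, and its modulus grows like a power of $\ell$. Hence the kernel of $\mathcal F_2$ consists of the quadratic forms, its range is orthogonal to them, and it has a continuous inverse modulo them.

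**Fact 2.3** ([Hel99, Chapter I, §2]). *Let $\mu\in C_c^\infty(\mathbb R\times\mathbb S)$ satisfy $\mu(t,\eta)=\mu(-t,-\eta)$. Suppose that $\int\mu(t,\eta)t^j\,dt$ is a homogeneous polynomial of degree $j$ in $\eta$ for every $j\ge0$. Then $\mu(t,\eta)=\int_{p\cdot\eta=t}F$ for some $F\in C_c^\infty(E)$. If $\mu$ vanishes on the hyperplanes that miss a compact convex set $K$, then $F$ is supported in $K$.*

We also use three standard facts. A distribution annihilated by a power of the Laplacian $\Delta$ is a real-analytic function [Hör90, Theorem 8.6.1]. A nonzero real-analytic function on a connected open set has a null zero set. At almost every point, a finite convex function has a unique subgradient, and every selection of its subgradients is differentiable there [RW98, Theorem 13.51].

## 3 Smoothness off the Diagonal

In this section, we approximate truthful mechanisms by ones that are smooth off the diagonal, and we describe the local structure of the latter.

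**Definition 3.1.** Let $\Omega\subseteq E$ be convex and open. A map $X=y+\alpha\mathbf 1:\Omega\times\Omega\to\mathbb R^m$ is *regular* if it is continuous, is $C^\infty$ off the diagonal, and satisfies there
$$v\cdot\partial_{p_i}X=0,\qquad w\cdot\partial_{q_i}X=0\qquad(i=1,\dots,k).\tag{1}$$

Regular maps form a linear space. Condition (1) says that $\nabla_p(v\cdot X)=y=\nabla_q(w\cdot X)$, and this extends to the diagonal by continuity. So a regular map satisfies the truthfulness inequalities iff $\partial_py\succeq0\succeq\partial_qy$ off the diagonal.

**Theorem 3.2.** *Every truthful mechanism $x$ is the almost-everywhere limit on $V\times V$ of regular truthful maps $X^n:\Omega_n\times\Omega_n\to[0,1]^m$, where $\Omega_n\supset\overline V$. If $x$ is anonymous or EF, then so is each $X^n$.*

We first define the germ.

**Lemma 3.3.** *Let $X$ be $C^\infty$ and satisfy (1) off the diagonal of $\Omega\times\Omega$. Then $X$ extends to a regular map. There is a unique smooth function $g(p,z)$ on $\Omega\times(E\setminus\{0\})$, homogeneous of degree $2$ in $z$, such that*
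$$\partial_py(p,q)=\nabla_z^2g(p,p-q).\tag{2}$$
*This function, the* germ *of $X$, satisfies*
$$\partial_{p_i}\partial_{z_j}g=\partial_{p_j}\partial_{z_i}g.\tag{3}$$
*If $X$ is anonymous, then $g$ is even in $z$.*

*Proof.* The matrices $\partial_py$ and $\partial_qy$ are Hessians, so all higher derivatives of $y$ are fully symmetric tensors. Condition (1) reads $\partial_{p_i}\alpha=-p\cdot\partial_{p_i}y$ and $\partial_{q_j}\alpha=-q\cdot\partial_{q_j}y$. Cross-differentiating gives
$$0=\sum_l(p-q)_l\,\partial_{p_i}\partial_{q_j}y_l=\sum_l(p-q)_l\,\partial_{q_l}(\partial_{p_i}y_j).$$
Thus $H(p,z):=(\partial_py)(p,p-z)$ depends only on $p$ and the direction of $z$, and so it extends smoothly to all $z\ne0$.

The tensors $\partial_zH$ and $\partial_pH$ are fully symmetric, and $(z\cdot\nabla_z)H=0$. Hence $g=\frac12z^\top Hz$ satisfies $\nabla_zg=Hz$ and $\nabla_z^2g=H$. This is (2), and (3) follows from the symmetry of $\partial_pH$. Uniqueness follows from Euler's identity.

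By (1) and (2), $\partial_pX$ is locally bounded near the diagonal. Exchanging the agents, so is $\partial_qX$. The diagonal has codimension $k\ge2$, so $X$ has a locally Lipschitz extension across it.

If $X$ is anonymous, then $y(p,q)=-y(q,p)$. Therefore $\partial_q\partial_py=-\nabla_z^3g(p,p-q)$ changes sign when $p$ and $q$ are exchanged. Put $q=p-r\theta$, multiply by $r$, and let $r\downarrow0$. This gives $\nabla_z^3g(p,\theta)=-\nabla_z^3g(p,-\theta)$. So $g(p,z)-g(p,-z)$ has vanishing third derivatives on the connected set $E\setminus\{0\}$. It is then an odd quadratic form, hence zero. ∎

Integrating (1) and (2) along a segment recovers $X$ from its germ and its diagonal values:
$$X(q+z,q)=X(q,q)+\int_0^1\Big(\nabla_zg(q+sz,z)-\big[(q+sz)\cdot\nabla_zg(q+sz,z)\big]\mathbf 1\Big)\,ds.\tag{4}$$
Likewise, if $X(q,q)=c\mathbf 1$ and $p=q+\rho\theta$ with $\rho>0$ and $\theta\in\mathbb S$, then
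$$v\cdot X(p,q)-c=2\int_0^\rho(\rho-s)\,g(q+s\theta,\theta)\,ds.\tag{5}$$

*Proof of Theorem 3.2.* We first check that $x$ is Lebesgue measurable. For fixed $p$, the function $w\cdot x$ is concave in $q$, with gradient $y(p,\cdot)$ almost everywhere. So $x(p,\cdot)$ is measurable. Thus $v\cdot x$ is measurable in $q$ and continuous in $p$, hence jointly measurable. Its left and right partial derivatives in $p$ enclose the coordinates of $y$, and they agree almost everywhere by Fubini's theorem. So $y$ and $\alpha$ are jointly measurable.

The $m\times m$ matrices with unit column sums are the affine maps of the hyperplane $\{v:v\cdot\mathbf 1=1\}$. Let $\kappa_n$ be a smooth probability density on this space, compactly supported among the entrywise positive matrices within $1/n$ of the identity. All these matrices map some slightly dilated copy $\Omega_n$ of $V$ into $V$. For $v\ne w$ in $\Omega_n$, set
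$$X^n(v,w)=\int\Pi^\top x(\Pi v,\Pi w)\,\kappa_n(\Pi)\,d\Pi .$$
The integrand is measurable because $\Pi\mapsto(\Pi v,\Pi w)$ is a surjective affine map.

Near a pair $v_0\ne w_0$, choose affine bijections $B$, depending smoothly on $(v,w)$, with $Bv_0=v$ and $Bw_0=w$. After the substitution $\Pi'=\Pi B$, the variables $v,w$ occur only in smooth factors. So $X^n$ is $C^\infty$ off the diagonal.

The matrix $\Pi^\top$ preserves $[0,1]^m$ and fixes $\mathbf 1$, and $v\cdot\Pi^\top x=(\Pi v)\cdot x$. Hence $X^n$ inherits feasibility, truthfulness, anonymity, and EF off the diagonal. Truthfulness gives (1). By Lemma 3.3, $X^n$ extends to a regular map, which keeps these properties by continuity. Finally, $x(\Pi\,\cdot,\Pi\,\cdot)\to x$ in $L^1$ as $\Pi\to I$. So $X^n\to x$ in $L^1$, and a subsequence converges almost everywhere. ∎

The Fourier transform in $z$ solves (3). For $K\subseteq E$, let $Z_K=\{(p\cdot\eta,\eta):p\in K,\ \eta\in\mathbb S\}$, which parametrizes the hyperplanes meeting $K$.

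**Lemma 3.4.** *Let $g$ be the germ of a regular map on $\Omega$.*

1. *There is a smooth function $R$ on $Z_\Omega$, the* transform *of $g$, with $(\mathcal F_2\,g(p,\cdot))(\eta)=R(p\cdot\eta,\eta)$. It satisfies*
$$\int_{\mathbb S}R(p\cdot\eta,\eta)\,\eta_i\eta_j\,d\eta=0\qquad(p\in\Omega,\ 1\le i,j\le k).\tag{6}$$
2. *If $\ell\ge4$ is even and $Y\in\mathcal H_\ell$, then $g_Y(p):=\int_{\mathbb S}g(p,\theta)Y(\theta)\,d\theta$ satisfies $\Delta^{\ell/2-1}g_Y=0$.*

*Proof.* The functions $g$ and $\partial_{p_i}g$ are $C^1$ in $z$, including at $0$. So we may take the Fourier transform of (3) in $z$, which gives $\eta_j\partial_{p_i}\hat g=\eta_i\partial_{p_j}\hat g$. Thus $\nabla_p\hat g(p,\eta)$ is parallel to $\eta$. Since $\Omega$ is convex, $\hat g(p,\eta)$ depends on $p$ only through $p\cdot\eta$. The resulting $R$ is smooth because $(p,\eta)\mapsto(p\cdot\eta,\eta)$ is a submersion. Equation (6) holds because the range of $\mathcal F_2$ is orthogonal to quadratic forms.

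By Fact 2.2, $g_Y$ is a constant multiple of $\int R(p\cdot\eta,\eta)Y(\eta)\,d\eta$. Applying $\Delta^{\ell/2-1}$ replaces $R$ by $R^{(\ell-2)}$, its $(\ell-2)$-th derivative in the first argument. Differentiating (6) $\ell-2$ times in $p$ shows that $R^{(\ell-2)}(p\cdot\eta,\eta)$ is orthogonal to every monomial of degree $\ell$ in $\eta$, and hence to $Y$. ∎

## 4 Smoothness on the Diagonal

In this section, we prove the zero–one law and derive its consequences for efficiency.

**Theorem 4.1.** *Let $x$ be an anonymous truthful mechanism for two agents and $m\ge3$ divisible goods or chores. The following statements are equivalent:*

1. *$x$ is swap-dictatorial on $V\times V$.*
2. *$\mathrm{Diff}(x)$ has full measure in $V$.*
3. *$\mathrm{Diff}(x)$ is not a null set.*

The next lemma takes us from almost all profiles to all profiles. We prove it in Section 4.2.

**Lemma 4.2.** *Suppose that a truthful mechanism satisfies $x(v,w)=\frac12\mathbf 1+A(v)-A(w)$ almost everywhere, for a measurable $A$. Then it is swap-dictatorial on $V\times V$, with a compact menu.*

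*Proof of Theorem 4.1.* In a swap-dictatorial mechanism, the $E$-component of a dictator's choice is a subgradient of the convex function $p\mapsto\max_{d\in D}v\cdot d$. The remaining component is determined by this subgradient and the function's value. So statement 1 implies statement 2, by the last fact in Section 2.3. Statement 2 clearly implies statement 3.

Assume statement 3. Let $X^n$ be anonymous approximations from Theorem 3.2, with germs $g^n$. Put $u=v\cdot x-\frac12$ and $u^n=v\cdot X^n-\frac12$. By anonymity, $x$ and $X^n$ equal $\frac12\mathbf 1$ on the diagonal.

**Step 1: The germs have a limit.** For $Y\in C^\infty(\mathbb S)$ and small $r>0$, define
$$B_r(q)=r^{-3}\int_0^r\!\!\int_{\mathbb S}u(q+\rho\theta,q)\,Y(\theta)\,d\theta\,d\rho ,$$
and define $B_r^n$ from $u^n$ in the same way. Let $\zeta\in C_c(V)$, and let $r$ be smaller than the distance from its support to $\partial V$. By (5),
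$$\int\zeta B_r^n\,dq=\int_{V\times\mathbb S}g^n(p,\theta)\,Y(\theta)\left[r^{-3}\int_0^r(r-s)^2\zeta(p-s\theta)\,ds\right]dp\,d\theta.\tag{7}$$

By truthfulness and (2), each $g^n(p,\cdot)$ is convex and nonnegative. Take $Y=1$ in (7), with $\zeta\ge0$ equal to $1$ near a given compact set. Since $|u^n|\le\frac12$, this shows that the measures $g^n\,dp\,d\theta$ have locally bounded mass. Along a subsequence, they converge vaguely to a measure $g$ on $V\times\mathbb S$. By dominated convergence, (7) also holds for $B_r$ and $g$.

By convexity, $g^n(p,\theta)$ is at most the average of $g^n(p,\cdot)$ over the unit ball around $\theta$. By nonnegativity and homogeneity, this average is at most $C\int_{\mathbb S}g^n(p,\cdot)$, where $C$ depends only on $k$. Hence $g\le C\,\nu\otimes d\theta$, where $\nu$ is the marginal of $g$ on $V$. Let $\nu_{\mathrm s}$ be the singular part of $\nu$. Then
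$$g=g_{\mathrm a}+g_{\mathrm s},\qquad g_{\mathrm a}\in L^1_{\mathrm{loc}}(V\times\mathbb S),\qquad 0\le g_{\mathrm s}\le C\,\nu_{\mathrm s}\otimes d\theta .$$

**Step 2: The higher harmonics are analytic.** For $Y\in\mathcal H_\ell$, let $g_Y$ be the marginal of $Y\cdot g$ on $V$. It is the distributional limit of $g^n_Y$. If $\ell$ is odd, then $g_Y=0$ by Lemma 3.3. If $\ell\ge4$ is even, then $\Delta^{\ell/2-1}g_Y=0$ by Lemma 3.4, so $g_Y$ is a real-analytic function. In particular, it has no singular part, and $g_Y(q)=\int g_{\mathrm a}(q,\theta)Y(\theta)\,d\theta$ almost everywhere.

**Step 3: The higher harmonics vanish.** Fix $Y\in\mathcal H_\ell$ with $\ell\ge4$ even. By (7), the contribution of $g_{\mathrm a}$ to $B_r(q)$ is
$$r^{-3}\int_0^r(r-s)^2\int_{\mathbb S}g_{\mathrm a}(q+s\theta,\theta)\,Y(\theta)\,d\theta\,ds .$$
By continuity of translations in $L^1$, this tends to $g_Y/3$ in $L^1_{\mathrm{loc}}$ as $r\downarrow0$. For almost every $q$, the contribution of $g_{\mathrm s}$ is bounded in absolute value by a constant times
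$$r^{-1}\int_{|p-q|<r}|p-q|^{1-k}\,\nu_{\mathrm s}(dp).$$
For almost every $q$, the ball of radius $\rho$ around $q$ has $\nu_{\mathrm s}$-measure $o(\rho^k)$. Summing over dyadic annuli shows that the last expression then tends to $0$. So $B_r\to g_Y/3$ almost everywhere along some sequence $r\downarrow0$.

Now let $q\in\mathrm{Diff}(x)$. Then $y(q+z,q)=Mz+o(|z|)$ for some matrix $M$. Integrating this subgradient gives $u(q+z,q)=\frac12z^\top Mz+o(|z|^2)$. Since $Y$ is orthogonal to quadratic forms, $B_r(q)\to0$. Thus the analytic function $g_Y$ vanishes on a non-null set, and hence on all of $V$.

Together with Step 2, this shows that $g_Y=0$ for all harmonics $Y$ of degree other than $0$ and $2$.

**Step 4: The mechanism separates.** Let $\Psi(p,q)$ be a test function supported off the diagonal of $V\times V$, and put $\widetilde\Psi(p,z)=\Psi(p,p-z)$. By (2) and integration by parts,
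$$\iint\Psi\,\partial_{q_l}\partial_{p_i}y^n_j\,dp\,dq=\int_{V\times\mathbb S}g^n\,\Phi,\qquad\text{where}\quad \Phi(p,\theta)=\int_0^\infty\rho^{k+1}\,(\partial_{z_i}\partial_{z_j}\partial_{z_l}\widetilde\Psi)(p,\rho\theta)\,d\rho .$$
For each $p$, the function $\Phi(p,\cdot)$ is orthogonal to quadratic forms, because their third derivatives vanish. Its harmonic expansion converges uniformly and has no terms of degree $0$ or $2$. Hence $\int\Phi\,dg=0$ by Step 3.

Letting $n\to\infty$ gives $\partial_q\partial_py=0$ off the diagonal, in the sense of distributions. By (1), $\partial_q\partial_p\alpha^n=-p\cdot\partial_q\partial_py^n$, so the same holds for $\alpha$.

Let $U,U'\subset V$ be disjoint, connected, and open. A mean-zero test function on a connected open set is the divergence of a test field. So on $U\times U'$, the map $x$ is almost everywhere a function of $p$ plus a function of $q$. Thus
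$$x(p,q)-x(p',q)-x(p,q')+x(p',q')=0\tag{8}$$
for almost all $p,p'\in U$ and $q,q'\in U'$.

Almost every quadruple in $V^4$ is covered by such a pair. Indeed, let $U$ be a thin neighborhood of the segment $[p,p']$, and let $U'=V\setminus\overline U$, which is connected because $k\ge2$. Countably many pairs suffice, so (8) holds almost everywhere on $V^4$.

By Fubini's theorem, $x(p,q)=A(p)-A'(q)$ almost everywhere, for measurable $A$ and $A'$. Anonymity forces $A-A'=\frac12\mathbf 1$ almost everywhere. Lemma 4.2 completes the proof. ∎

Statement 3 holds, for example, whenever $x$ is constant on $U\times U$ for some nonempty open $U$. This includes every truthful mechanism with finite range: take $U$ so that all its valuations rank the range in the same strict order.

### 4.1 Efficiency Ratio

The next corollary weakens the hypothesis of the known efficiency barriers. For chores, it also replaces the unbounded number of items used in [LTW+25, Theorem 4.7] by three. For goods, the proof is a version of the halving argument of [HSTZ11].

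**Corollary 4.3.** *Let $x$ be a truthful two-agent mechanism for $m\ge3$ items, not necessarily anonymous, such that $\mathrm{Diff}(x)$ is not null. For chores, its efficiency ratio is $0$. For goods, it is at most $\frac12(1+L^{-1/2})^2$, where $L=\lfloor\log_2m\rfloor$.*

*Proof.* The mechanism $\frac12(x(v,w)+\mathbf 1-x(w,v))$ is anonymous and truthful. Its efficiency ratio is no smaller than that of $x$, and it is differentiable at every diagonal profile at which $x$ is. By the proof of Theorem 4.1, we may therefore assume that $x$ is swap-dictatorial with a compact menu $D$. In each profile below, the two valuations have equal totals, so we do not normalize them.

**Chores.** Treat items $3,\dots,m$ as one item by spreading its cost evenly over them. Suppose that the ratio is $\delta>0$.

At costs $(1,1,\varepsilon)$ and $(\varepsilon,\varepsilon,2-\varepsilon)$, the optimum is $3\varepsilon$. Agent 1 receives at least half of her choice $x_1$, so $x_1(1)+x_1(2)\le6\varepsilon/\delta$. By compactness, $D$ contains a bundle with none of items 1 and 2.

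Now take costs $(1,\varepsilon,\varepsilon)$ and $(\varepsilon,\frac{1+\varepsilon}2,\frac{1+\varepsilon}2)$. Agent 1's choice costs her at most $\varepsilon$, so $x_1(2)+x_1(3)\le1$. Agent 2 receives at least $(\mathbf 1-x_1)/2$, which costs him at least $1/4$. The optimum is $3\varepsilon$, so $\delta\le12\varepsilon$ for all small $\varepsilon$, a contradiction.

**Goods.** Let $h(a)=\max_{d\in D}a\cdot d$. Let $\bar h(s)\in[0,1]$ be the average of $h(\mathbf 1_S)/s$ over sets $S$ of $s$ items. Some $s\in\{1,2,4,\dots,2^{L-1}\}$ has $\bar h(s)-\bar h(2s)\le1/L$. Hence there are disjoint sets $S,T$ of size $s$ with
$$h(\mathbf 1_S)+h(\mathbf 1_T)-h(\mathbf 1_{S\cup T})\le2s/L .$$

Put $\beta=L^{-1/2}$, $v=\mathbf 1_S+\beta\mathbf 1_T$, and $w=\beta\mathbf 1_S+\mathbf 1_T$. Approach $(v,w)$ through positive profiles along which the two choices converge to maximizers $x_1$ of $v$ and $x_2$ of $w$. Since $h(v)+h(w)\ge(1+\beta)h(\mathbf 1_{S\cup T})$,
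$$\beta(\mathbf 1_S-\mathbf 1_T)\cdot(x_1-x_2)\le(1+\beta)\big(h(\mathbf 1_S)+h(\mathbf 1_T)\big)-h(v)-h(w)\le\frac{2s(1+\beta)}{L} .$$
The limiting welfare is therefore
$$(1+\beta)s+\tfrac{1-\beta}2(\mathbf 1_S-\mathbf 1_T)\cdot(x_1-x_2)\le(1+\beta)^2s,$$
while the optimum is $2s$. ∎

### 4.2 Proof of Lemma 4.2

Feasibility implies that each coordinate of $A$ has essential oscillation at most $\frac12$. After adding a constant, $A\in[0,\frac12]^m$ almost everywhere. Let $G$ be the full-measure set of $v$ for which $A(v)\in[0,\frac12]^m$ and the assumed identity holds for almost every $w$.

Let $P$ be the closed convex hull of $A(G)$, and let $P(v)$ be the set of maximizers of $v$ over $P$. For $v,v'\in G$, truthfulness against a common $w$ gives $v\cdot A(v)\ge v\cdot A(v')$. So $A(v)\in P(v)$ for $v\in G$.

We use the following claim. *Let $\xi:V\to\mathbb R^m$ satisfy $v\cdot\xi(v)\ge v\cdot\xi(v')$ for all $v,v'$, and let $Q$ be compact and convex. If $\xi(v)\in P(v)+Q$ on a dense set, then this holds for every $v$.*

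To prove it, extend $\xi$ to the positive orthant by scale invariance. Then $(v'-v)\cdot(\xi(v')-\xi(v))\ge0$ for all $v,v'$. Given $v$ and $a\in\mathbb R^m$, choose $v_n=v+s_na_n$ in the cone over the dense set, with $s_n\downarrow0$ and $a_n\to a$. Then $a_n\cdot\xi(v)\le a_n\cdot\xi(v_n)$, and every cluster point of $\xi(v_n)$ lies in $P(v)+Q$. So $a\cdot\xi(v)$ is at most the maximum of $a$ over this compact convex set. Since $a$ was arbitrary, the claim follows.

Apply the claim to agent 2, with $v\in G$ fixed and $Q=\{\frac12\mathbf 1-A(v)\}$. This gives $x(v,w)\in\frac12\mathbf 1+A(v)-P(w)$ for all $w$. Now apply it to agent 1, with any $w$ fixed and $Q=\frac12\mathbf 1-P(w)$. This gives $x(v,w)\in\frac12\mathbf 1+P(v)-P(w)$ for all $v$ and $w$. So $x$ is swap-dictatorial with menu $D=2P\subseteq[0,1]^m$. ∎

## 5 Characterization without Smoothness

In this section, we describe all truthful mechanisms, on both sides of the zero–one law.

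**Definition 5.1.** Let $e\in\mathbb R^m_{>0}$, and let $\varphi:e^\perp\to\mathbb R$ be homogeneous of degree $2$ and smooth off the origin. Put $\bar v=v/(v\cdot e)$ and $\bar w=w/(w\cdot e)$. The *VCG trade* with data $(e,\varphi)$ is
$$\tau_{e,\varphi}(v,w)=d-\frac{(\bar v+\bar w)\cdot d}{2}\,e,\qquad\text{where } d=\nabla\varphi(\bar v-\bar w).$$

To explain the name, suppose that $\varphi$ is convex with conjugate $\varphi^*$, and regard $e$ as money. The transfer $d$ maximizes the gains from trade $(\bar v-\bar w)\cdot d$ minus the penalty $\varphi^*(d)$. Under VCG, agent 1 pays $\bar w\cdot d+\varphi^*(d)$ and agent 2 receives $\bar v\cdot d-\varphi^*(d)$. By Euler's identity, both amounts equal $(\bar v+\bar w)\cdot d/2$. A general $\varphi$ is a difference of two convex ones, so our definition allows signed trades.

**Lemma 5.2.** *The trade $\tau_{e,\varphi}$ is regular on $\{v:v\cdot e>0\}$, vanishes on the diagonal, and has germ*
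$$g_{e,\varphi}(v,z)=\frac{\varphi\big(z-(z\cdot e)\,\bar v\big)}{v\cdot e}.$$
*A mechanism of the form $\frac12\mathbf 1+\sum_{j=1}^J\tau_{e_j,\varphi_j}$ is truthful iff $\sum_jg_{e_j,\varphi_j}(v,\cdot)$ is convex on $E$ for every $v\in V$. In that case it is EF.*

*Proof.* Write $\tau=\tau_{e,\varphi}$. Euler's identity gives
$$v\cdot\tau=(v\cdot e)\,\varphi(\bar v-\bar w),\qquad w\cdot\tau=-(w\cdot e)\,\varphi(\bar v-\bar w).$$
The gradient of the first right-hand side in $v\in\mathbb R^m$ is $\varphi(\bar v-\bar w)e+d-(\bar v\cdot d)e=\tau$. Similarly, the gradient of the second in $w$ is $\tau$. This proves (1).

By (5), the germ at $(w,\theta)$ is the limit of $\rho^{-2}\,v\cdot\tau(v,w)$ for $v=w+\rho\theta$ and $\rho\downarrow0$. This gives the stated formula.

By (2), a sum is truthful for agent 1 iff its germ is convex in $z$. Exchanging the agents replaces each $\varphi_j(z)$ by $\varphi_j(-z)$, which does not affect this condition. Finally, either agent can obtain $\frac12\mathbf 1$ by copying the other's report, so truthfulness implies EF. ∎

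For example, let $\varphi(z)=(z(1)^4+\dots+z(m-1)^4)^{1/2}$ on $E$, and let $\gamma>0$ be small. Then $\frac12\mathbf 1+\gamma\tau_{\mathbf 1,\varphi}$ is feasible, anonymous, and truthful. Since $\nabla\varphi$ is homogeneous of degree $1$ and not linear, this mechanism is differentiable at no diagonal profile. So both cases of the zero–one law occur.

This example is not even a limit of linear combinations of one-agent terms and exchange deals $d\cdot\mathbb 1[v\cdot d>0>w\cdot d]$. Indeed, each such term $x$ satisfies $x(v,w)-x(w,v)=A(v)-A(w)$ almost everywhere for some $A$. This property survives linear combinations and almost-everywhere limits, and by Lemma 4.2 the example lacks it. VCG trades, by contrast, suffice for every mechanism.

**Theorem 5.3.** *Consider two agents and $m\ge3$ divisible goods. A mechanism agrees almost everywhere with a truthful mechanism on $V\times V$ iff it is an almost-everywhere limit of truthful mechanisms of the form*
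$$\nabla f(w)+\sum_{j=1}^{J}\tau_{e_j,\varphi_j}(v,w),\tag{9}$$
*where $f$ is smooth and homogeneous of degree $1$ on $\mathbb R^m_{>0}$. It agrees almost everywhere with a truthful EF mechanism iff this holds with $\nabla f\equiv\frac12\mathbf 1$. For chores, the same statements hold with (9) describing agent 2's bundle.*

The main step is the following lemma, which we prove in Section 5.1. Convergence in $C^\infty$ on a compact set means uniform convergence there of each derivative.

**Lemma 5.4.** *Let $g$ be the germ of a regular map on a bounded convex open set $\Omega\supset\overline V$. Then $g$ is a limit in $C^\infty(\overline V\times\mathbb S)$ of germs of finite sums of VCG trades.*

*Proof of Theorem 5.3.* Suppose that truthful mechanisms $x^n$ converge to $x$ almost everywhere. By Tychonoff's theorem, they have a pointwise cluster point. It is truthful, it is EF if all $x^n$ are, and it equals $x$ wherever $x^n\to x$. With Lemma 5.2, this proves both "if" statements.

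For the converse, Theorem 3.2 reduces the task to approximating a regular truthful map $X:\Omega\times\Omega\to[0,1]^m$ uniformly on $\overline V\times\overline V$, where $\Omega\supset\overline V$. Let $b(q)=X(q,q)$, which is smooth by (4).

By Lemma 5.4 and (4), there are finite sums $\sigma^n$ of VCG trades such that $\sigma^n\to X-b$ uniformly on $\overline V\times\overline V$. Formula (4) also shows that the first derivatives converge uniformly off the diagonal. Hence $X-b$ satisfies (1), and therefore so does $b$. This means that $b=\nabla f$, where $f$ is the homogeneous extension of $w\mapsto w\cdot b(w)$.

If $X$ is EF, then $p\mapsto v\cdot X(p,q)$ attains its minimum $\frac12$ at $p=q$. Its gradient $y(q,q)$ therefore vanishes, and $b\equiv\frac12\mathbf 1$.

It remains to make the approximations feasible and truthful. Let $X_0=\frac12\mathbf 1+\gamma\tau_{\mathbf 1,|z|^2/2}$, where $\gamma>0$ is small enough that $X_0$ takes values in $[\frac14,\frac34]^m$. Its $E$-component is $\gamma(p-q)$. Fix $\varepsilon\in(0,1)$. The map $(1-\varepsilon)X+\varepsilon X_0$ takes values in $[\frac\varepsilon4,1-\frac\varepsilon4]^m$ and satisfies
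$$\partial_py\succeq\varepsilon\gamma I,\qquad \partial_qy\preceq-\varepsilon\gamma I .$$
So for large $n$, the regular map $(1-\varepsilon)(b+\sigma^n)+\varepsilon X_0$ is feasible and truthful on $V\times V$. It has the form (9), with first term $\frac12\mathbf 1$ in the EF case. Letting $\varepsilon\downarrow0$, with $n$ large enough for each $\varepsilon$, completes the proof. ∎

### 5.1 Proof of Lemma 5.4

We allow complex-valued functions and take real parts at the end. Let $K=\overline V$, and define the following space of functions of $(t,\eta)\in\mathbb R\times\mathbb S$:
$$\mathcal N=\operatorname{span}\big\{\,t^jY(\eta):\ j\ge0,\ Y\in\mathcal H_\ell,\ \ell\notin\{j,j-2,\dots\}\big\}.$$

**Lemma 5.5.** *Suppose that $W\in C^\infty(Z_\Omega)$ satisfies $\int_{\mathbb S}W(p\cdot\eta,\eta)\,d\eta=0$ for all $p\in\Omega$. Then $W$ is a limit in $C^\infty(Z_K)$ of elements of $\mathcal N$.*

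*Proof.* Otherwise, the Hahn–Banach theorem gives a distribution $\mu$ supported in $Z_K$ that annihilates $\mathcal N$ but not $W$.

Convolve $\mu$ in $t$ with a narrow even bump function, and average it over rotations of $\eta$ with a smooth density concentrated near the identity. The space $\mathcal N$ is invariant under both operations. So we may assume that $\mu$ is smooth and supported in $Z_{K'}$, for a slightly larger compact convex set $K'\subset\Omega$.

Since $\mu$ annihilates $\mathcal N$, each moment $\int\mu(t,\eta)t^j\,dt$ is a homogeneous polynomial of degree $j$. In particular, $\mu(t,\eta)$ and $\mu(-t,-\eta)$ have the same moments. They are compactly supported, so they coincide. Fact 2.3 now gives a function $F$ supported in $K'$ with
$$\int\mu W\,dt\,d\eta=\int F(p)\int_{\mathbb S}W(p\cdot\eta,\eta)\,d\eta\,dp=0,$$
a contradiction. ∎

Let $\mathcal G$ be the closed span of the germs of VCG trades in $C^\infty(K\times\mathbb S)$. We show that $g\in\mathcal G$.

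We use only $e=\mathbf 1-a$ with $a\in E$ small, and we identify $e^\perp$ with $E$ by orthogonal projection onto $E$. By Lemma 5.2,
$$g_{e,\varphi}(p,z)=\frac{\varphi(\Lambda_pz)}{1-a\cdot p},\qquad \Lambda_p=I+\frac{pa^\top}{1-a\cdot p}=(I-pa^\top)^{-1}.\tag{10}$$

**Step 1: Hessians lie in $\mathcal G$.** Take $c\in E$, $\varphi(z)=(c\cdot z)^2$, and $a=sc$ with $s$ small. Then (10) equals $\frac12z^\top\nabla^2h(p)z$ for
$$h(p)=\frac{(c\cdot p)^2}{1-s\,c\cdot p}.$$
Derivatives in $s$ at $0$ are limits of finite differences. So $\mathcal G$ contains $\frac12z^\top\nabla^2h\,z$ for $h=(c\cdot p)^j$ and every $j\ge2$. Together with affine functions, these $h$ span all polynomials. Polynomials are dense in $C^\infty(\Omega)$, so $\frac12z^\top\nabla^2h\,z\in\mathcal G$ for every $h\in C^\infty(\Omega)$.

**Step 2: Approximating the transform.** We have $\det\Lambda_p=1/(1-a\cdot p)$ and $\Lambda_p^{-\top}\eta=\eta-(p\cdot\eta)a$. So the transform of (10) is $\hat\varphi(\eta-ta)$. Let $\mathcal R$ be the closed span of these functions in $C^\infty(Z_K)$.

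Differentiating $j$ times in $a_i$ at $a=0$ shows that $t^j\mathcal F_{j+2}(z_i^j\varphi)\in\mathcal R$. Every $\psi$ that is homogeneous of degree $j+2$ and smooth off the origin can be written as
$$\psi=\sum_iz_i^j\varphi_i,\qquad \varphi_i=\frac{z_i^j\,\psi}{\sum_lz_l^{2j}},$$
where each $\varphi_i$ has degree $2$. Hence $t^j\mathcal F_{j+2}\psi\in\mathcal R$. By Fact 2.2, $\mathcal R$ therefore contains $t^jY$ for all $Y\in\mathcal H_\ell$ with $\ell\notin\{j+2,j,\dots\}$. In other words, $\partial_t^2\mathcal N\subseteq\mathcal R$.

Let $R$ be the transform of $g$, and put $W(t,\eta)=\int_0^t(t-s)R(s,\eta)\,ds$. The function $p\mapsto\int W(p\cdot\eta,\eta)\,d\eta$ vanishes at $0$ together with its gradient. Its Hessian is zero by (6), so it vanishes on $\Omega$. Lemma 5.5 now gives $R=\partial_t^2W\in\mathcal R$.

**Step 3: Recovering the germ.** By Step 2, there are germs $g^n$ of finite sums of VCG trades with $\mathcal F_2(g-g^n)\to0$ in $C^\infty(K\times\mathbb S)$. Since $\mathcal F_2$ has a continuous inverse modulo quadratic forms,
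$$g-g^n=Q^n+\epsilon^n,$$
where $Q^n(p,\cdot)$ is a quadratic form, and $\epsilon^n$ is homogeneous of degree $2$ in $z$ and tends to $0$ in $C^\infty(K\times\mathbb S)$.

Fix $\theta_0\in\mathbb S$. By (3), the matrix field $p\mapsto\nabla_z^2(g-g^n)(p,\theta_0)$ has a fully symmetric derivative. Since $\Omega$ is convex, this field is the Hessian of some $h^n\in C^\infty(\Omega)$. Therefore
$$g-g^n-\tfrac12z^\top\nabla^2h^n\,z=\epsilon^n-\tfrac12z^\top\nabla_z^2\epsilon^n(p,\theta_0)\,z\longrightarrow0 .$$
By Step 1, $g\in\mathcal G$. ∎
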